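# Perfect Consistency with Constant Robustness: MAC Advice for Euclidean Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strategyproof location of one facility in $\mathbb R^d$ under the social cost objective. Given a prediction of the optimal facility, the known mechanisms approach optimality on correct advice only by letting their worst-case ratio diverge. For deterministic anonymous mechanisms in the plane, this trade-off is provably unavoidable.

We show that the divergence disappears in the "mostly approximately correct" (MAC) model of Barak, Gupta and Talgam-Cohen, where each agent's location is predicted. We give a deterministic, anonymous, strategyproof mechanism that is exactly optimal on correct advice. On arbitrary advice, its ratio is at most $\sqrt5$ in the plane and at most $9$ in every dimension. In the plane, $\sqrt5$ is the best possible for such mechanisms. With a larger constant, the mechanism also has ratio $1+O(\delta)$ when a $\delta$-fraction of the predictions is wrong, without knowing $\delta$.

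The results rest on a geometric theorem. Through the geometric median of any finite set in $\mathbb R^d$ pass $d$ mutually orthogonal hyperplanes, each with at least $1/9$ of the points on each closed side. In the plane the sharp constant is $1/3$.

## 1 Introduction

Facility location is a standard test case for mechanism design with predictions. There are $n$ agents with private locations $X=(x_1,\dots,x_n)$ in $\mathbb R^d$, and a mechanism must place a facility so that their total distance to it is small. The optimum is the geometric median, which agents can manipulate when $d\ge2$. Advice can help. One measures a mechanism by its ratio when the advice is correct (*consistency*) and by its ratio when the advice is arbitrary (*robustness*).

**Predicting the facility.** Agrawal et al. [1] give the mechanism a prediction of the optimal facility. For $c\in[0,1)$ they obtain, in the plane,
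$$\text{consistency }\ \frac{\sqrt{2c^2+2}}{1+c}\qquad\text{and robustness }\ \frac{\sqrt{2c^2+2}}{1-c}.$$
They prove that no deterministic anonymous strategyproof mechanism has a better trade-off. In particular, consistency $1$ forces unbounded robustness.

**Predicting the agents.** Barak, Gupta and Talgam-Cohen [4] instead supply a prediction $x_i'$ of every $x_i$. If at most a $\delta$-fraction of these is wrong, the geometric median of $X'=(x'_1,\dots,x'_n)$ has ratio at most $1+\frac{4\delta}{1-2\delta}$. As protection against worse advice, they project this point onto the bounding box of the reports. The resulting worst-case ratio is $\Theta(n)$.

Their mechanism reduces $X'$ to a single point, so it is subject to the trade-off of [1]. The following example shows what this reduction discards.

**Example 1.1 (The axes matter).** Let $n\ge3$ be odd. Let $X'$ have $(n-1)/2$ points at each of $(\pm1,0)$ and one point at $(0,1)$. Its geometric median is $g=(0,h)$ for some $0<h<1$.

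A natural way to improve robustness is to trim the bounding box, ignoring some extreme reports on every side. Here only one point lies above $g$, so any such trimming removes $g$ from the box even when $X=X'$. Now turn the axes by $45^\circ$. Each axis through $g$ has at least $(n-1)/2$ points on each side, so almost half the reports can be trimmed from every side without losing $g$.

**Question 1.2.** Do predictions of the agents always reveal axes in which a constant fraction of the reports can be trimmed? Can a mechanism therefore be optimal on correct advice and a constant approximation on all advice?

We answer both questions affirmatively, with constants independent of $n$ and $d$.

### 1.1 Our Model

We use the advice of [4], with no promise about its quality. A mechanism receives the reports and the predictions $X'$. It must be strategyproof for every $X'$, and it is not told the error parameters. The designer chooses a *tolerance* $\tau\ge0$: the fraction of wrong predictions up to which the mechanism is guaranteed to follow the advice.

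### 1.2 Our Results

1. **In the plane**, we give a deterministic anonymous strategyproof mechanism that is $1$-consistent and $\sqrt5$-robust (Theorem 4.1). No such mechanism has smaller robustness, even if it only has to be $1.027$-consistent (Theorem 5.1).

2. **In every dimension**, the mechanism is $1$-consistent and $9$-robust (Theorem 4.1). We do not claim that $9$ is optimal.

3. **For MAC advice**, it retains the ratio $1+\frac{4\delta}{1-2\delta}$ of [4] for all $\delta\le\tau$, and replaces their $\Theta(n)$ worst case by a constant. For example, the planar mechanism of [4] follows the advice only when $\delta<0.086$. With $\tau=0.086$ we match its guarantee on this whole range and are $3.21$-robust.

4. **One bit suffices** for bounded robustness in the plane. Given the predicted facility and one further bit computed from $X'$, a mechanism can be $1$-consistent and $\sqrt{10}$-robust (Corollary 4.3).

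### 1.3 Our Techniques

**Depth along a basis.** A half-space through the geometric median may contain just one data point. Our mechanism, however, only depends on the $2d$ half-spaces of one orthonormal basis. We may choose this basis from the advice without affecting incentives. The only property of the median that we use to find it is that the unit vectors pointing from the median to the data average to zero.

**Three light half-planes.** In the plane, if no basis works, we find three half-planes of small mass with equally spaced normals. A pointwise inequality shows that this is incompatible with mean zero.

**Splitting space into planes.** In high dimension a typical direction is good, but a single bad axis destroys robustness. We repeatedly split the space into two orthogonal parts while controlling a fourth-moment ratio in both. Each split cancels the first-order error exactly. The remaining losses have a bounded product, and we finish with the planar argument.

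### 1.4 Related Work

**Mechanisms without predictions.** The coordinate-wise median has ratio $\sqrt2$ in the plane [9, 15] and at most $1.55$ in every dimension [10]. It is optimal among deterministic anonymous strategyproof mechanisms [9, 13]. Gershkov, Moldovanu and Shi [8] proposed choosing its axes from prior information, in a Bayesian model with quadratic costs. Barak [3] showed that random axes give expected ratio $4/\pi$ in the plane.

**Mechanisms with predictions.** The mechanism of [1] adds copies of the predicted facility to the reports and takes the coordinate-wise median. Ours is that mechanism in a basis chosen from the advice. Our contribution is to show that a suitable basis always exists.

Gravin and Jia [10] analyze the mechanism of [1] in $\mathbb R^d$. Barak [3] improves its planar trade-off by randomization, and also improves the MAC bound for known $\delta$ to $\min\{1+\frac{4\delta}{1-2\delta},\frac4\pi\}$. None of these results keeps robustness bounded as consistency tends to $1$. Balkanski, Gkatzelis and Shahkarami [2] consider predictions of all agents for the maximum cost objective. Chen, Gravin and Im [7] study equilibria of a mechanism with a predicted facility in general metric spaces.

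**Geometry of medians.** Buchin, Phillips and Tang [6] observed that the geometric median can have very small half-space depth. The quarter median [5] selects a center together with a basis, whereas our center is prescribed. Zakharov [18] proved that any subset of the sphere whose measure exceeds an absolute constant $c_0<1$ contains an orthonormal basis. This suggests another route to an unspecified dimension-free constant; our argument is elementary and explicit. Bounding a one-sided probability by a quartic polynomial, as in Lemma 3.6, is a known method [11].

## 2 Preliminaries

Throughout, $d\ge2$ and norms are Euclidean. All random vectors have finite support. Write
$$\operatorname{cost}(X,y)=\sum_i\|x_i-y\|,\qquad \mathrm{OPT}(X)=\min_y\operatorname{cost}(X,y).$$

### 2.1 Predictions and Mechanisms

The advice $X'$ is *$(\varepsilon,\delta)$-MAC* for $X$ if $\|x_i-x_i'\|\le\varepsilon$ for all but at most $\delta n$ indices. We call the indices that satisfy this inequality *correct*.

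A deterministic mechanism outputs a point $M(X,X')$. It is:

- *strategyproof* if, for every $X'$, no agent can bring the output closer to her location by changing her report;
- *anonymous* if, for every $X'$, permuting the reports leaves the output unchanged;
- *$\alpha$-consistent* if $\operatorname{cost}(X,M(X,X))\le\alpha\,\mathrm{OPT}(X)$ for all $X$;
- *$R$-robust* if $\operatorname{cost}(X,M(X,X'))\le R\,\mathrm{OPT}(X)$ for all $X,X'$.

### 2.2 The Geometric Median

A geometric median of $X$ is any minimizer of $\operatorname{cost}(X,\cdot)$.

**Fact 2.1** ([4, Section 3.2]). If $X'$ is $(0,\delta)$-MAC for $X$ with $\delta<1/2$, then every geometric median $g$ of $X'$ satisfies
$$\operatorname{cost}(X,g)\le\Big(1+\frac{4\delta}{1-2\delta}\Big)\mathrm{OPT}(X).$$

**Lemma 2.2.** If $g$ is a geometric median of $X$, there is a random unit vector $U$ with $\mathbb EU=0$ such that, for every $v$,
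$$|\{i:\langle x_i-g,v\rangle\ge0\}|\ \ge\ n\Pr[\langle U,v\rangle\ge0].$$

*Proof.* By subgradient optimality, there are vectors $u_i$ with sum zero such that $u_i=(x_i-g)/\|x_i-g\|$ when $x_i\ne g$, and $\|u_i\|\le1$ otherwise. Draw $i$ uniformly. If $x_i\neq g$, set $U=u_i$. Otherwise draw $U$ from a distribution on two antipodal unit vectors with mean $u_i$. The inequality holds because indices with $x_i=g$ are always counted on the left. ∎

## 3 The Depth of the Geometric Median Along a Basis

### 3.1 Depth Notions

**Definition 3.1.** Let $\mathcal B$ be an orthonormal basis. A point $y$ is *$q$-deep in $X$ along $\mathcal B$* if
$$|\{i:\langle x_i-y,v\rangle\ge0\}|\ge qn\qquad\text{for all }v\in\pm\mathcal B.$$
The basis is *$q$-deep for a random vector $W$* if $\Pr[\langle W,v\rangle\ge0]\ge q$ for all $v\in\pm\mathcal B$.

**Theorem 3.2.** Let $q_2=1/3$, and let $q_d=1/9$ for $d\ge3$. Every geometric median of a finite multi-set in $\mathbb R^d$ is $q_d$-deep along some orthonormal basis.

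By Lemma 2.2, it suffices to find a $q_d$-deep basis for any random unit vector $U$ with mean zero. The equilateral triangle shows that $q_2$ cannot be increased (Lemma 5.4).

### 3.2 Depth in the Plane

Identify a direction with its angle $\theta$. Let $v_\theta$ be its unit vector, and let $H_\theta=\{w:\langle w,v_\theta\rangle\ge0\}$. Given $W$ and $q$, call $\theta$ *light* if $\Pr[W\in H_\theta]<q$.

**Lemma 3.3.** Let $q\le1/3$. If a planar random vector $W$ has no $q$-deep basis, then there are three light directions $\theta-\gamma,\ \theta,\ \theta+\gamma$ with $45^\circ<\gamma<90^\circ$.

*Proof.* The set $L$ of light directions is open, because a support point outside $H_\theta$ stays outside when $\theta$ changes slightly. By assumption, $L$ meets every set of four directions spaced $90^\circ$ apart. Since $q\le1/3$, no three light half-planes cover the plane.

Rotate so that $0$ is light. Then $180^\circ$ is not light, and we regard $L$ as an open subset of $(-180^\circ,180^\circ)$. Suppose that $\sup L-\inf L>180^\circ$. Choose light directions $\alpha'<0<\beta'$ with $\beta'-\alpha'>180^\circ$. All three circular gaps between $\alpha',0,\beta'$ are less than $180^\circ$, so their half-planes cover the plane, a contradiction.

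We can therefore rotate again so that $\inf L=-\beta$ and $\sup L=\beta$, with $\beta\le90^\circ$. Openness gives $L\subseteq(-\beta,\beta)$. Among $0,\pm90^\circ,180^\circ$, only $0$ can be light, so it is light. One of $\pm45^\circ,\pm135^\circ$ is light, so $\beta>45^\circ$.

Take light directions sufficiently close to $-\beta$ and to $\beta$. Their midpoint is close to $0$ and hence light. Half their difference lies in $(45^\circ,90^\circ)$. ∎

We use the following table three times. Fix $\theta$ and $0<\gamma<90^\circ$, and put $s=\sin\gamma$. For $w\ne0$, let $\omega\in[0^\circ,180^\circ]$ be the angle between $w$ and $v_\theta$. Let $N$ be the number of the half-planes $H_{\theta-\gamma},H_\theta,H_{\theta+\gamma}$ that contain $w$. Let $N'$ count only the two outer ones.

| Range of $\omega$ | $N$ | $N'$ | Upper bound on $\cos\omega$ |
|---|---|---|---|
| $\omega>90^\circ+\gamma$ | 0 | 0 | $-s$ |
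| $90^\circ<\omega\le90^\circ+\gamma$ | 1 | 1 | $0$ |
| $90^\circ-\gamma<\omega\le90^\circ$ | 2 | 1 | $s$ |
| $\omega\le90^\circ-\gamma$ | 3 | 2 | $1$ |

*Proof of Theorem 3.2 for $d=2$.* Suppose $U$ has no $1/3$-deep basis, and take $\theta,\gamma$ from Lemma 3.3. Since $s\ge1/2$, the table gives $s+\cos\omega\le sN$. For $w=U$ we have $\mathbb E\cos\omega=\langle\mathbb EU,v_\theta\rangle=0$, so $\mathbb EN\ge1$. But the three directions are light, so $\mathbb EN<1$. ∎

A slightly smaller depth is available from just two fixed bases.

**Proposition 3.4.** Every planar geometric median is $1/4$-deep along the standard basis or along its rotation by $45^\circ$.

*Proof.* Otherwise, for $U$ and $q=1/4$, each basis supplies a light direction. These two directions form an angle of $45^\circ$ or $135^\circ$. Write them as $\theta\pm\gamma$ with $\gamma\in\{22.5^\circ,67.5^\circ\}$. Then $s>1/3$, so the table gives $s+\cos\omega\le2sN'$. Hence $\mathbb EN'\ge1/2$, contradicting lightness. ∎

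### 3.3 Depth in Every Dimension

Projecting $U$ preserves its zero mean but makes its length random. We control the length through the following notion.

**Definition 3.5.** For $K\ge1$, a random vector $W$ is *$K$-spread* if
$$\mathbb E\|W\|^4\le K\big(\mathbb E\|W\|^2\big)^2.$$

**Lemma 3.6.** Let $W$ be $K$-spread with mean zero. On a line, $W$ has a $\frac9{20K}$-deep basis. In a plane, it has a $\frac3{10K}$-deep basis.

*Proof.* The case $W\equiv0$ is trivial. Otherwise rescale so that $\mathbb E\|W\|^2=\frac3{2K}$. Then
$$\mathbb E\big[3\|W\|^2-\|W\|^4\big]\ge\frac9{4K}.\tag{1}$$
Let $\varphi(z)=2z+3z^2-z^4=z(z+1)^2(2-z)$. We have $\varphi(z)\le0$ for $z\le0$, and $\varphi(z)\le1+4z^2-z^4\le5$ for all $z$. On a line, for either sign,
$$\frac9{4K}\le\mathbb E\varphi(\pm W)\le5\Pr[\pm W\ge0].$$

In a plane, put $q=\frac3{10K}$ and suppose there is no $q$-deep basis. Take $\theta,\gamma$ from Lemma 3.3, so that $s>1/\sqrt2$. With $z=\|W\|$, define
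$$F=\frac2s\langle W,v_\theta\rangle+3z^2-z^4 .$$
The four rows of the table give:

- if $N=0$, then $F\le\varphi(-z)\le0$;
- if $N=1$, then $F\le3z^2-z^4\le9/4$;
- if $N=2$, then $F\le\varphi(z)\le5$;
- if $N=3$, then $F\le2\sqrt2z+3z^2-z^4\le2+4z^2-z^4\le6$.

Thus $F\le\frac52N$, which also holds at $W=0$. By (1) and $\mathbb EW=0$, we get $\mathbb EN\ge\frac9{10K}=3q$. This contradicts lightness. ∎

It remains to split the space so that all projections are spread at once.

**Proposition 3.7.** For every random unit vector $U$ in $\mathbb R^d$, there is an orthogonal decomposition of $\mathbb R^d$ into planes and at most one line with the following property. The projection of $U$ onto each plane is $\frac83$-spread, and its projection onto the line is $3$-spread.

*Proof of Theorem 3.2 for $d\ge3$.* Apply Lemma 3.6 in each summand of Proposition 3.7. This gives depth $9/80$ in each plane and $3/20$ on the line, and both exceed $1/9$. Projecting $U$ onto a summand preserves its inner products with vectors of that summand. The union of the bases is therefore $1/9$-deep for $U$. ∎

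We prove Proposition 3.7 using two lemmas. In both, $W$ is a random vector in $\mathbb R^m$, and $m=k+l$ with $k,l\ge1$. For an orthogonal projection $P$ of rank $k$, write
$$D_P=\|PW\|^2-\frac km\|W\|^2 .$$

**Lemma 3.8.** For every real function $\psi$, there is an orthogonal projection $P$ of rank $k$ with
$$\mathbb E[\psi(W)D_P]=0\qquad\text{and}\qquad\mathbb ED_P^2\le\frac{2kl}{m^3}\,\mathbb E\|W\|^4 .$$

*Proof.* Work in an orthonormal eigenbasis of $A=\mathbb E[\psi(W)WW^{\mathsf T}]$. If every diagonal entry of $P$ equals $k/m$, then
$$\mathbb E[\psi(W)D_P]=\operatorname{tr}\big(A(P-\tfrac kmI)\big)=0.$$

A rank-$k$ projection $Q$ with this diagonal exists. Indeed, by Horn's theorem [12], any vector majorized by a given real spectrum is the diagonal of a real symmetric matrix with that spectrum. Since $\sum_{i,j}Q_{ij}^2=k$, the average squared off-diagonal entry of $Q$ is
$$\mu=\frac{k-k^2/m}{m(m-1)}=\frac{kl}{m^2(m-1)} .$$

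Set $P_{ij}=\sigma_i\sigma_jQ_{\pi(i)\pi(j)}$, where $\pi$ is a uniform permutation and the $\sigma_i$ are independent uniform signs. Every such $P$ is a rank-$k$ projection with the required diagonal. For a fixed value $w$ of $W$, we have $D_P=2\sum_{i<j}P_{ij}w_iw_j$. The signs make these summands orthogonal, so
$$\mathbb E_{\pi,\sigma}D_P^2=2\mu\sum_{i\ne j}w_i^2w_j^2\le2\mu\Big(1-\frac1m\Big)\|w\|^4=\frac{2kl}{m^3}\|w\|^4 .$$
Average over $W$, and fix a choice of $\pi,\sigma$ that does at least as well as the mean. ∎

**Lemma 3.9 (Splitting).** Suppose $a,b\ge1$ and $t>0$ satisfy
$$t^2\le a\Big(2t-1-\frac{2l}{km}\Big),\qquad t^2\le b\Big(2t-1-\frac{2k}{lm}\Big).\tag{2}$$
If $W$ is $K$-spread, there is an orthogonal projection $P$ of rank $k$ such that $PW$ is $aK$-spread and $(I-P)W$ is $bK$-spread.

*Proof.* Assume $W\not\equiv0$. Put $Z=\|W\|^2$, $S=\mathbb EZ^2$ and $T=tS/\mathbb EZ$. Apply Lemma 3.8 with $\psi(W)=T-Z$, and let
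$$Y=\frac mk\|PW\|^2=Z+\frac mkD_P .$$
Then
$$\begin{aligned}\mathbb E[2TY-Y^2]&=\mathbb E[2TZ-Z^2]+\frac{2m}k\,\mathbb E[(T-Z)D_P]-\frac{m^2}{k^2}\,\mathbb ED_P^2\\&\ge\Big(2t-1-\frac{2l}{km}\Big)S\ \ge\ \frac{t^2S}a .\end{aligned}$$
By the AM–GM inequality,
$$\mathbb EY^2\le2T\,\mathbb EY-\frac{t^2S}a\le\frac{aT^2}{t^2S}(\mathbb EY)^2=\frac{aS}{(\mathbb EZ)^2}(\mathbb EY)^2\le aK(\mathbb EY)^2 .$$
So $PW$ is $aK$-spread. The same computation, with the same $P$ and $T$, applies to $\frac ml\|(I-P)W\|^2=Z-\frac mlD_P$. It uses the second inequality in (2). ∎

*Proof of Proposition 3.7.* Let $J_2=1$, $J_4=3/2$, and $J_m=\frac{8m}{3(m+3)}$ for even $m\ge6$. Note that $J_m\le\frac{8m}{3(m+3)}$ for every even $m\geq 2$. We prove the following claim by induction on even $m$:

> If $W$ is $K$-spread in $\mathbb R^m$, then $\mathbb R^m$ splits into orthogonal planes on each of which the projection of $W$ is $KJ_m$-spread.

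The case $m=2$ is trivial. For larger $m$, by Lemma 3.9 it suffices to find even $k,l$ and numbers $a,b,t$ that satisfy (2), $aJ_k\le J_m$ and $bJ_l\le J_m$.

For $m=4$, take $k=l=2$ and $a=b=t=\frac32$.

For $m=6$, take $k=2$, $l=4$, $t=\frac43$, $a=\frac{16}9$ and $b=\frac{32}{27}$. In both of these cases all four inequalities are equalities.

For $m\ge8$, take $k=l=m/2$ if $4$ divides $m$, and $k=m/2-1$, $l=m/2+1$ otherwise. Set
$$a=1+\frac{3l}{k(m+3)},\qquad b=1+\frac{3k}{l(m+3)},\qquad t=\frac{a+b}2 .$$
Since $a=\frac{m(k+3)}{k(m+3)}$, we have $aJ_k\le J_m$, and likewise $bJ_l\le J_m$. Completing the square turns (2) into
$$(t-a)^2\le a\cdot\frac lk\cdot\frac{m-6}{m(m+3)},\qquad(t-b)^2\le b\cdot\frac kl\cdot\frac{m-6}{m(m+3)} .$$
If $k=l$, both left sides vanish. Otherwise $m\ge10$, and
$$|t-a|=|t-b|=\frac{12m}{(m^2-4)(m+3)}\le\frac{13}{m(m+3)} .$$
As $m(m+3)\ge130$, both left sides are at most $\frac{1.3}{m(m+3)}$. As $k/l\ge2/3$ and $m-6\ge4$, both right sides are at least $\frac{8/3}{m(m+3)}$. This proves the claim.

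A unit vector is $1$-spread, so the proposition follows for even $d$. For odd $d$, apply Lemma 3.8 to $U$ with $k=1$ and $\psi\equiv1$. The variables
$$d\,\|PU\|^2=1+dD_P,\qquad\frac d{d-1}\|(I-P)U\|^2=1-\frac d{d-1}D_P$$
have mean $1$. Their second moments are at most $3$ and $1+\frac2{d(d-1)}$, respectively. Thus $PU$ is $3$-spread. Apply the claim to $(I-P)U$ in the remaining $d-1$ dimensions. The projection onto each resulting plane is $\frac83$-spread, because
$$\Big(1+\frac2{d(d-1)}\Big)J_{d-1}\le\frac83\cdot\frac{d-1+2/d}{d+2}\le\frac83 .\qquad∎$$

## 4 Deterministic Mechanism Design for Single Facility Location

The mechanism chooses a center and a basis from the advice. It then projects the center onto a trimmed bounding box of the reports.

> **Algorithm 1: Rotate-And-Trim**
>
> **Input:** reports $X$, predictions $X'$, and a tolerance $\tau\in[0,q_d)$.
>
> 1. Using only $X'$, choose a geometric median $g$ of $X'$ and an orthonormal basis along which $g$ is $q_d$-deep in $X'$. Write all points in this basis.
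> 2. Set $r=\lceil(q_d-\tau)n\rceil$. For each $j$, let $I_j$ be the interval from the $r$-th smallest to the $r$-th largest of $x_{1j},\dots,x_{nj}$.
> 3. Return the point $y$ of $I_1\times\dots\times I_d$ nearest to $g$.

Step 1 is possible by Theorem 3.2. We work with exact real numbers and do not analyze numerical precision. For $0<p\le1/2$, define
$$\rho_2(p)=\sqrt{1+(1/p-1)^2},\qquad\rho_d(p)=1/p\quad(d\ge3).$$

**Theorem 4.1.** Algorithm 1 is deterministic, anonymous and strategyproof, and it has the following guarantees.

1. It is $\rho_d(q_d-\tau)$-robust.
2. If $X'$ is $(0,\delta)$-MAC for $X$ with $\delta\le\tau$, its ratio is at most $1+\frac{4\delta}{1-2\delta}$.
3. If $X'$ is $(\varepsilon,\delta)$-MAC for $X$ with $\delta<\tau$, then
$$\operatorname{cost}(X,y)\le\Big(1+\frac{4\delta}{1-2\delta}\Big)\mathrm{OPT}(X)+\Big(\frac2{1-2\delta}+\frac1{\sqrt{\tau-\delta}}\Big)\varepsilon n .$$

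In particular, with $\tau=0$ it is $1$-consistent, $\sqrt5$-robust for $d=2$, and $9$-robust for every $d$.

We first show that deep points have low cost. The planar bound is the robustness formula of [1] with $c=1-2p$, and dimension-free bounds of this kind appear in [10]. We include a short proof of the form we need.

**Lemma 4.2.** If $y$ is $p$-deep in $X$ along an orthonormal basis, with $0<p\le1/2$, then $\operatorname{cost}(X,y)\le\rho_d(p)\,\mathrm{OPT}(X)$.

*Proof.* Let $o$ be an optimal point, and assume $o\ne y$. Work in the given basis. Translate, scale and reflect so that $y=0$, $\|o\|=1$ and every $o_j\ge0$.

For an agent at $x$, let $E=\{j:x_j\le0\}$ and $u=\sum_{j\in E}o_j^2$. Let $o_E$ agree with $o$ on $E$ and vanish elsewhere, and put $z=x-(o-o_E)$. Then
$$\|x\|\le\|z\|+\sqrt{1-u},\qquad\|x-o\|^2=\|z\|^2-2\langle x,o_E\rangle+u\ge\|z\|^2+u .$$
For $\lambda\ge0$, Cauchy–Schwarz gives $\sqrt{1+\lambda^2}\,\|x-o\|\ge\|z\|+\lambda\sqrt u$. Hence
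$$\sqrt{1+\lambda^2}\,\|x-o\|-\|x\|\ge h(u)-1,\qquad\text{where } h(u)=1+\lambda\sqrt u-\sqrt{1-u}.$$
The ratio is therefore at most $\sqrt{1+\lambda^2}$ whenever $h(u)$ averages to at least $1$ over the agents. By depth, each coordinate belongs to $E$ for at least a $p$-fraction of the agents.

For general $d$, take $\lambda=1/p-1/2$. Then $h(u)\ge(\lambda+\frac12)u=u/p$, and $u$ averages to at least $p$. Also $\sqrt{1+\lambda^2}\le1/p$.

For $d=2$, take $\lambda=1/p-1\ge1$. Then $h\geq 0$, $h(1)=1/p$, and
$$h(o_1^2)+h(o_2^2)=2+(\lambda-1)(o_1+o_2)\ge1/p .$$
Choose $w_j\in[0,h(o_j^2)]$ with $w_1+w_2=1/p$. For each of the four possible sets $E$, we have $h(u)\ge\sum_{j\in E}w_j$. The right side averages to at least $p(w_1+w_2)=1$. ∎

*Proof of Theorem 4.1.* The center, the basis and $r$ do not depend on the reports. The coordinate $y_j$ is the median of $x_{1j},\dots,x_{nj}$ together with $n+1-2r$ copies of $g_j$. This rule is anonymous, and a misreport cannot move such a median closer to the agent's true coordinate [16]. Since the basis is orthonormal, a misreport cannot reduce her Euclidean distance either.

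*Part 1.* Every point of the box is $(q_d-\tau)$-deep in $X$. Apply Lemma 4.2.

*Part 2.* Each of the $2d$ closed coordinate half-spaces through $g$ contains at least $(q_d-\delta)n\ge(q_d-\tau)n$ true locations, and hence at least $r$. So $g$ lies in the box and $y=g$. Apply Fact 2.1.

*Part 3.* Suppose $y_j>g_j$. Then $y_j$ is the left endpoint of $I_j$, so at most $r-1<(q_d-\tau)n$ agents have $x_{ij}<y_j$. At least $(q_d-\delta)n$ correct indices have $x'_{ij}\le g_j$. Thus at least $(\tau-\delta)n$ correct indices satisfy $|x_{ij}-x'_{ij}|\ge|y_j-g_j|$. The case $y_j<g_j$ is symmetric. Squaring and summing over the coordinates gives
$$(\tau-\delta)\,n\,\|y-g\|^2\le\sum_{i\text{ correct}}\|x_i-x_i'\|^2\le n\varepsilon^2 .\tag{3}$$

Obtain $X''$ from $X$ by moving each correct agent to her prediction. This changes the cost of any facility by at most $\varepsilon n$, and $X'$ is $(0,\delta)$-MAC for $X''$. With $\alpha=\frac{1+2\delta}{1-2\delta}$, Fact 2.1 gives
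$$\operatorname{cost}(X,g)\le\alpha\big(\mathrm{OPT}(X)+\varepsilon n\big)+\varepsilon n=\alpha\,\mathrm{OPT}(X)+\frac{2\varepsilon n}{1-2\delta}.$$
Adding $n\|y-g\|$ and using (3) completes the proof. ∎

### 4.1 Unknown Error Rates and High-Probability Advice

Fix $\tau=q_d/2$ and let $\varepsilon=0$. Part 2 gives ratio $1+O(\delta)$ for $\delta\le\tau$. For larger $\delta$, Part 1 gives ratio at most $18$, which is again $1+O(\delta)$. So a single mechanism has ratio $1+O(\delta)$ at every error rate, with an absolute implied constant.

Now suppose that random advice is $(0,\delta)$-MAC, with $\delta\le\tau$, except with probability $\eta$. The expected ratio is at most $1+\frac{4\delta}{1-2\delta}+18\eta$. The extra loss vanishes as soon as $\eta=o(1)$, whereas the corresponding bound in [4] requires $\eta=o(1/n)$.

### 4.2 One Additional Bit of Advice

**Corollary 4.3.** In the plane, there is a deterministic anonymous strategyproof mechanism that is $1$-consistent and $\sqrt{10}$-robust, and that depends on $X'$ only through a geometric median and one bit.

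*Proof.* The bit selects a basis that satisfies Proposition 3.4. Run Algorithm 1 in that basis, with $\tau=0$ and with $1/4$ in place of $q_2$. The proof of Theorem 4.1 applies unchanged, and $\rho_2(1/4)=\sqrt{10}$. ∎

## 5 A Matching Lower Bound in the Plane

Let
$$\alpha_0=\frac{2\sqrt2+\sqrt3-1}{2\sqrt3}=1.0278\ldots$$

**Theorem 5.1.** Let $d=2$ and $n\equiv3\pmod6$. Every deterministic anonymous strategyproof mechanism with consistency less than $\alpha_0$ has robustness at least $\sqrt5$.

We use the characterization of Peters, van der Stel and Storcken, which builds on work of Kim and Roush.

**Fact 5.2** ([14, 17]; see also [9, Lemma 1]). Let $n$ be odd. Suppose $f:(\mathbb R^2)^n\to\mathbb R^2$ is anonymous and strategyproof, and $f(x,\dots,x)=x$ for all $x$. Then in some orthogonal coordinate system,
$$f_j(X)=\operatorname{median}(x_{1j},\dots,x_{nj},c_{1j},\dots,c_{n-1,j})\qquad(j=1,2),$$
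for constants $c_{ij}\in\mathbb R\cup\{\pm\infty\}$, called *phantoms*.

Write $n=3r$. Let $X'$ have $r$ points at each vertex of an equilateral triangle $ABC$ of side $1$. The center of the triangle is optimal, and $\mathrm{OPT}(X')=\sqrt3\,r$.

**Lemma 5.3.** If $\operatorname{cost}(X',y)<\alpha_0\,\mathrm{OPT}(X')$, then $A-y$, $B-y$ and $C-y$ have pairwise negative inner products.

*Proof.* By symmetry, it suffices to show that $y$ lies in the open disc with diameter $BC$. Consider a point on its boundary circle at signed height $t/2$ above $BC$, measured toward $A$, where $t\in[-1,1]$. Its distances to the three vertices sum to
$$\sqrt{1+|t|}+\sqrt{1-\tfrac{\sqrt3}2t}.$$
Replacing $t$ by $|t|$ does not increase this expression, and it is concave on $[0,1]$. Its values at $0$ and $1$ are $2$ and $\alpha_0\sqrt3<2$. So every point of the circle has cost at least $\alpha_0\,\mathrm{OPT}(X')$. The optimum lies inside the disc, and convexity of the cost extends the bound to all points outside it. ∎

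**Lemma 5.4.** Let $a,b,c\in\mathbb R^2$ have pairwise negative inner products. In every orthonormal basis, there is a coordinate in which all three are nonzero and exactly one differs in sign from the other two.

*Proof.* Since $\langle b,c\rangle<0$, we may assume $b_1c_1<0$. If $a_1\ne0$, the first coordinate works. If $a_1=0$, then $a_2b_2<0$ and $a_2c_2<0$, so the second coordinate works. ∎

*Proof of Theorem 5.1.* Fix the advice $X'$ above and let $f=M(\cdot,X')$. We may assume that the robustness is finite. Then $f(x,\dots,x)=x$, and Fact 5.2 applies. Use its coordinate system, translated so that $f(X')=0$.

By consistency and Lemmas 5.3 and 5.4, we may swap and reflect the axes so that $r$ points of $X'$ have negative first coordinate and the other $2r$ have positive first coordinate. Since $f_1(X')=0$ is the median of $2n-1$ numbers, at least $n$ of these numbers are nonpositive. Hence at least $2r$ phantoms of the first coordinate are nonpositive. After reflecting the second axis if necessary, at least $(n-1)/2\ge r$ phantoms of the second coordinate are nonnegative.

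Keep the advice $X'$, and let the true profile $X$ have $r$ agents at $(0,-1)$ and $2r$ agents at $(2,0)$. Counting both reports and phantoms, at least $n$ first coordinates are nonpositive and at least $n$ second coordinates are nonnegative. Therefore $f_1(X)\le0$ and $f_2(X)\ge0$, and so
$$\operatorname{cost}(X,f(X))\ge r\cdot1+2r\cdot2=5r .$$
A facility at $(2,0)$ costs $\sqrt5\,r$. The ratio is at least $\sqrt5$. ∎

## 6 Conclusion and Future Directions

Predictions of individual agents identify both a good facility and a good coordinate system. Using both gives exact optimality on correct advice, the MAC guarantee on mostly correct advice, and a constant ratio on all advice. In the plane, the best robustness of a $1$-consistent deterministic anonymous mechanism is exactly $\sqrt5$.

Three questions remain open. First, what is the best constant in Theorem 3.2 for $d\ge3$? Depth $1/3$ in every dimension would improve the robustness from $9$ to $3$. Second, can a randomized mechanism, or one that matches each report to its own prediction, beat $\sqrt5$? Theorem 5.1 covers neither. Third, how many bits beyond the predicted facility are needed in $\mathbb R^d$?
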